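# Gradients of Batch-Normalized ReLU Networks Explode at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that batch-normalized feedforward ReLU networks have exponentially exploding gradients at initialization, without any mean-field approximation. The width, the batch size and the fan-in of the first layer only need to exceed thresholds that do not depend on the data or on each other. The result covers fully-connected and convolutional layers, Gaussian and orthogonal weights, and both the test and training modes of batch normalization. We show: (i) the growth rate of the Jacobian is given, to any prescribed accuracy, by an explicit functional of the forward pass; (ii) this functional exceeds a universal constant larger than one, whatever the geometry of the batch. Both statements hold with high probability up to a depth exponential in the width, and in general this range cannot be improved.

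## 1. Introduction

Batch normalization (Ioffe & Szegedy, 2015) was designed to keep deep networks well scaled. Yet without skip-connections, it makes gradients at initialization grow exponentially with depth. Philipp et al. (2018) documented this experimentally, and it has become a standard explanation of why very deep normalized networks need a residual architecture.

Two theories account for the phenomenon. Yang et al. (2019) computed the explosion rate of fully-connected networks at infinite width. They assumed that the Gram matrix of the batch converges to a permutation-symmetric fixed point, and that backward weights can be treated as independent of forward weights. The latter assumption can be justified at fixed depth and infinite width (Yang, 2019). Labatie (2019) kept the width bounded, allowed convolutions and general data, and decomposed the layer-wise increment of a *normalized sensitivity* in test mode. In that analysis, explosion requires the noise to stay well-conditioned and the increments to stay bounded away from one. Both properties were checked only in experiments.

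Later finite-width results address different questions. Daneshmand et al. (2020; 2021) studied the forward pass of linear networks. Joudaki et al. (2023) treated the nonlinear forward pass, assuming geometric ergodicity and a width at least quadratic in the batch size. Meterez et al. (2024) proved that gradients stay *bounded* in a linear normalized network with orthogonal weights, and observed that this fails for nonlinear activations. Soleymani et al. (2026) obtained exponential Lipschitz constants for specially chosen weights and inputs. We know of no proof that a randomly initialized batch-normalized ReLU network of finite width has exploding gradients.

Such a proof faces three obstacles: (i) the signal need not approach a symmetric state, since it can become fat-tailed or dominated by outliers (Labatie, 2019; Nachum et al., 2024); (ii) when the batch is larger than the width, no direction of noise need be independent of the signal; (iii) in training mode, differentiating through the batch statistics removes part of the noise at every layer.

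Our first contribution is a growth law for the noise that overcomes these obstacles. We follow a volume spanned by the noise on a few inputs. Alignment with the signal and differentiation through the statistics can only damage a bounded number of its directions, each by a controlled factor. This yields the conclusion for which well-conditioned noise and gradient independence were previously assumed.

Our second contribution is a lower bound on the resulting rate that holds in every state of the forward pass. Together, the two results prove the explosion.

## 2. Propagation

We adopt the setup of Labatie (2019) and add the training mode.

**Clean Propagation.** Spatial positions $\alpha$ range over $(\mathbb Z/n\mathbb Z)^d$, and kernel offsets over $\mathcal K=\{0,\dots,K-1\}^d$ with $K\le n$. Fully-connected networks correspond to $n=K=1$. Layer $l$ has $N_l$ channels and fan-in $R_l=K^dN_{l-1}$. We write $N=\min_{l\ge1}N_l$. The receptive field of a tensor $v$ at position $\alpha$ is $\rho(v,\alpha)=(v_{\alpha+\kappa,c})_{\kappa\in\mathcal K,\,c}$.

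The input $x^0$ has distribution $P$, and $\langle\cdot\rangle$ denotes the average over $x^0\sim P$ and a uniform position. With weights $w^l_c\in\mathbb R^{R_l}$ and fuzz parameter $\epsilon$,

$$
y^l_{\alpha,c}=\sqrt{2/R_l}\;w^l_c\cdot\rho(x^{l-1},\alpha),\qquad
z^l_c=\frac{y^l_c-\langle y^l_c\rangle}{\sigma^l_c},\qquad x^l=\phi(z^l).
$$

Here $(\sigma^l_c)^2=\langle (y^l_c-\langle y^l_c\rangle)^2\rangle+\epsilon$ and $\phi=\max(\cdot,0)$.

**Noisy Propagation.** An input noise $dx^0$ propagates by differentiation. Thus $dy^l_{\alpha,c}=\sqrt{2/R_l}\,w^l_c\cdot\rho(dx^{l-1},\alpha)$ and $dx^l=\phi'(z^l)\,dz^l$, with $\phi'(0)=1/2$. There are two conventions for $dz^l$.

– In *test mode*, $P$ is arbitrary, $0\le\epsilon\le1$, and the statistics are frozen: $dz^l_c=dy^l_c/\sigma^l_c$.

– In *training mode*, $P$ is uniform on a batch of $B$ inputs, $0<\epsilon\le1$, and the statistics are differentiated as in backpropagation:

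$$
dz^l_c=\frac{1}{\sigma^l_c}\Big(dy^l_c-\langle dy^l_c\rangle-z^l_c\,\langle z^l_c\,dy^l_c\rangle\Big).\tag{1}
$$

Unless stated otherwise, the entries of $dx^0$ are standard Gaussian, independent of each other and of the inputs.

**Scope.** We assume: (i) the input is standardized, meaning that its variance averaged over channels is $1$; (ii) almost surely, no input receptive field equals the mean receptive field. The second condition excludes inputs that sit on the kink of every first-layer unit. Inputs may be repeated, clustered, low-rank or heavy-tailed.

## 3. Data Randomness

Let $\nu_2(v)$ be the mean square of a tensor $v$ over input, noise, position and channel. Let $\mu_2(v)$ be its within-channel variance averaged over channels. Since $\mu_2(x^0)=\nu_2(dx^0)=1$, the normalized sensitivity of Labatie (2019) is given by

$$
(\chi^l)^2=\frac{\nu_2(dx^l)}{\mu_2(x^l)}\ \ge\ \nu_2(dx^l).\tag{2}
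$$

The inequality holds because normalization forces $\mu_2(x^l)\le1$.

The moment $\nu_2(dx^l)$ is the mean squared Frobenius norm of the Jacobian divided by the output dimension. It is therefore also the factor by which backpropagation from layer $l$ to the input multiplies the mean squared norm of an isotropic gradient.

The signal will enter our results through the scaled covariance of its receptive fields:

$$
C_l=\langle\hat\rho\hat\rho^T\rangle,\qquad 
\hat\rho=\sqrt{2/R_l}\,\big(\rho(x^{l-1},\alpha)-\langle\rho(x^{l-1},\alpha)\rangle\big).
$$

Its trace is $2\mu_2(x^{l-1})\le2$.

## 4. Model Parameters Randomness

Layers are independent and follow one of two schemes.

– *Gaussian* (He et al., 2015): the $w^l_c$ are independent standard Gaussian vectors.

– *Orthogonal*: $N_l\le R_l$, and the $w^l_c/\sqrt{R_l}$ are distinct rows of a Haar orthogonal matrix.

In both schemes a single row has the law of $g/\sqrt{\omega(g)}$ with $g\sim\mathcal N(0,I_{R_l})$. Here $\omega(g)=1$ in the Gaussian scheme and $\omega(g)=|g|^2/R_l$ in the orthogonal scheme. For $\eta>0$ we define the *gain* of layer $l$:

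$$
\Lambda_l(\eta)=\mathbb E_g\left[\frac1{g^TC_l\,g+\eta\,\omega(g)}\right].\tag{3}
$$

The gain is a random variable determined by the clean propagation up to layer $l-1$. Jensen's inequality gives $\Lambda_l(\eta)\ge1/3$ for $\eta\le1$. Probabilities in the theorems refer to the weights.

## 5. Growth of the Noise

**Theorem 1** (growth law at finite width). [B.4, B.5] *For every $\delta\in(0,1)$ there is a constant $c_\delta$, depending only on $\delta$, with the following property. Set $m=\lceil c_\delta\log(2/\epsilon)\rceil$ in training mode and $m=\lceil c_\delta\rceil$ in test mode. Suppose that*

$$
N\ge c_\delta m^3,\qquad R_1\ge4m,\qquad\text{and, in training mode, } B\ge m.\tag{4}
$$

*(a) Let $\eta=\max(\epsilon,\delta)$. For every $L$, with probability at least $1-L\exp(-N/(c_\delta m^2))$,*

$$
\nu_2(dx^l)\ \ge\ \tfrac14(1-\delta)^l\prod_{j=1}^l\Lambda_j(\eta)\qquad\text{for all }l\le L.
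$$

*(b) If $\epsilon>0$, then for every $t\ge1$, with probability at least $1-1/t$,*

$$
\nu_2(dx^l)\ \le\ t\prod_{j=1}^l\Lambda_j(\epsilon)\qquad\text{for all }l.
$$

**Discussion.** For $\delta\le\min(\epsilon,1/2)$ the two bounds match:

$$
\frac1L\log\nu_2(dx^L)=\frac1L\sum_{l=1}^L\log\Lambda_l(\epsilon)+O\Big(\delta+\frac{\log 4t}{L}\Big).
$$

The sum on the right is what one would obtain by whitening the noise before each layer and ignoring the derivative of the batch statistics. The theorem shows that these simplifications give the correct exponential rate, even when depth and batch size far exceed the width. In particular, test mode and training mode on the same batch have the same rate up to $O(\delta)$.

The mean-field rate is a special case. If $z^{l-1}$ is standard Gaussian over the data, then $\operatorname{Tr}C_l=1-1/\pi$. If moreover the spectral norm of $C_l$ tends to zero, then $\Lambda_l(\epsilon)\to(1-1/\pi+\epsilon)^{-1}$. As $\epsilon\to0$, this is the large-batch rate $\pi/(\pi-1)$ of Yang et al. (2019).

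**Idea of the Proof.** The norm of an arbitrary noise need not grow in one layer: for example, Eq. (1) annihilates a shift common to all inputs and positions. We therefore follow a volume, as is classical for products of random matrices (Newman, 1986). We tag $m$ inputs, take the differences of their noises, and project off their centered signals. We then show that the volume spanned by these $m-1$ vectors grows at almost the full gain per direction. The untagged inputs act on the tagged ones only through their means and two quadratic forms, and our estimate is uniform in these. This is why the batch size may be arbitrarily large.

**Weight Gradients.** For Gaussian weights, part (a) also holds for the response to a Gaussian perturbation of the first-layer weights. The constant $1/4$ is then replaced by a data-dependent constant. It is positive whenever the receptive fields of $m$ sampled inputs at a common position are affinely independent with positive probability [B.6].

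## 6. Exploding Sensitivity

It remains to bound the gain. With $Z\sim\mathcal N(0,1)$, define

$$
p=\frac1\pi\Big(\frac{2K^2+1}{3K^2}\Big)^d,\qquad 
\Lambda_*(\eta)=\mathbb E\left[\frac1{1-p+pZ^2+\eta}\right].
$$

For fully-connected networks, $p=1/\pi$ and $\Lambda_*(0)\approx1.125$.

**Theorem 2** (universal lower bound on the gain). [C.1] *Let $l\ge2$ and $\beta,\eta>0$. With probability at least $1-2\exp(-N\beta^2/4)$, we have $\Lambda_l(\eta)\ge\Lambda_*(\eta+2\beta)$. Moreover,*

$$
\Lambda_*(\eta)\ \ge\ \frac1{1+\eta}+\frac{2p^2}{(1+\eta)^2(1+\eta+4p)}.\tag{5}
$$

**Discussion.** Labatie (2019) identified two sources of growth. ReLU moves part of the signal into its mean, an effect also analyzed by Luther & Seung (2019). Normalization amplifies the noise when the signal is ill-conditioned, by convexity of $x\mapsto1/x$. Either source can be weak, but Theorem 2 shows that they cannot both be weak.

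The reason is that the *uncentered* second-moment matrix of a ReLU layer has one large eigenvalue. Spikes of this kind are known (Davis & Drusvyatskiy, 2025). We show that the spike survives normalization and convolution for every data distribution, and then apply the convexity argument to it.

**Theorem 3** (exploding sensitivity). [C.2] *Under conditions (4), with probability at least $1-3L\exp(-N/(c_\delta m^2))$,*

$$
(\chi^l)^2\ \ge\ \nu_2(dx^l)\ \ge\ \frac1{24}\Big[(1-\delta)\,\Lambda_*(\epsilon+3\delta)\Big]^l\qquad\text{for all }1\le l\le L.
$$

*For $\epsilon\le10^{-3}$ and $\delta=10^{-4}$, the bracket exceeds $1.08$ for fully-connected networks. It exceeds $1.02$ for all convolutional networks with $d\le2$, and $1.01$ for $d=3$.*

**Discussion.** The condition $\epsilon\le10^{-3}$ includes the values in common use. Once $\epsilon$ is fixed, the thresholds in (4) are absolute constants, and the explosion continues with high probability up to depth $e^{cN}$ for some $c>0$. The theorem also shows that orthogonal weights, which prevent explosion in the linear model of Meterez et al. (2024), do not prevent it with ReLU.

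The restriction on the depth is necessary.

**Proposition 4** (the depth range is optimal). [C.3] *Consider a fully-connected Gaussian network of constant width $N$ in test mode, with $P$ supported on $B$ points. Then*

$$\mathbb P[\chi^L\ne0]\le B(1-2^{-N})^{\lfloor L/2\rfloor}.$$

Hence the literal statement $\chi^l\to\infty$ at fixed width is false in general. The range of Theorem 3 is the right one, up to the constant in the exponent.

## 7. Discussion and Summary

Gradient explosion in batch-normalized ReLU networks does not rely on infinite width, on a symmetric fixed point, or on independence between signal and noise. It follows from two facts that hold in every state of the network:

– the noise grows at the rate set by the forward covariances;

– the positivity of ReLU keeps this rate above one.

The results have limits. The constant $c_\delta$ produced by the proof is large, so we do not certify a particular practical width. We do not claim that $\Lambda_*$ is the long-run value of the gain. Training mode requires $\epsilon>0$, although the thresholds are only polylogarithmic in $1/\epsilon$. Other activations and residual networks are not treated.

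## A. Complementary Definitions and Notations

### A.1. A Single Channel

Condition on the layers before $l$ and drop the index $l$. Let $v=\sqrt{2/R}\,\rho(dx^{l-1},\alpha)$, from which we subtract $\langle v\rangle$ in training mode. A channel with weights $g/\sqrt{\omega(g)}$ has

$$
z=\frac{\hat\rho\cdot g}{s},\qquad 
dz=\frac1s\Big(v\cdot g-(\hat\rho\cdot g)\frac{q}{s^2}\Big),\qquad 
s^2=g^TCg+\epsilon\,\omega(g).\tag{6}
$$

Here $q(g)=\langle(\hat\rho\cdot g)(v\cdot g)\rangle$ in training mode and $q=0$ in test mode. In both cases $q$ is a quadratic form.

The functions $z$ and $dz$ are odd in $g$. This is the symmetry used by Labatie (2019). Since $\langle z\rangle=0$, the channel mean $\bar x=\langle\phi(z)\rangle=\frac12\langle|z|\rangle$ is even in $g$. Also $\langle z^2\rangle\le1$.

If $C\ne0$, then almost surely $z$ is centered and not identically zero. So $\bar x>0$, and $\phi(z)$ is not constant. Since $C_1\ne0$, induction shows that almost surely every $C_l$ is nonzero and every hidden channel has positive mean.

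### A.2. Concentration over Channels

In both schemes, every measurable $f\ge0$ satisfies

$$
\mathbb E\prod_{c=1}^{N_l}f(w_c)\le\big(\mathbb E f(w_1)^2\big)^{N_l/2}.\tag{7}
$$

For independent rows this follows from Jensen's inequality. For orthogonal rows we use Proposition 9 of Barthe et al. (2011, arXiv numbering), applied to the coordinate axes. It states that $\mathbb E\prod_if_i(Ue_i)\le\prod_i(\mathbb Ef_i(Ue_i)^2)^{1/2}$ for $U$ Haar on $SO(R)$ and $f_i\ge0$. The other component of $O(R)$ is handled by changing the sign of one vector.

Combining (7) with Hoeffding's lemma and Chernoff's bound gives, for $0\le f\le b$ and either sign,

$$
\mathbb P\Big[\pm\Big(\frac1{N_l}\sum_cf(w_c)-\mathbb Ef(w_1)\Big)\ge t\Big]\le e^{-Nt^2/b^2}.\tag{8}
$$

### A.3. The Volume Functional

Let $k=m-1$. Fix a matrix $\Delta\in\mathbb R^{m\times k}$ whose columns form an orthonormal basis of $\mathbf 1^\perp$.

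Let $\Gamma$ be the Gram matrix of $m$ *signal* vectors followed by $k$ *noise* vectors in a Hilbert space. Let $S$ be the Gram matrix of the noise vectors after projection off the span of the signal vectors. We set

$$\psi(\Gamma)=(\det S)^{1/k}.$$

Least squares and the inequality of arithmetic and geometric means give

$$
\psi(\Gamma)=\inf\Big\{\tfrac1k\operatorname{Tr}\big([E\ F]\,\Gamma\,[E\ F]^T\big):\ E\in\mathbb R^{k\times m},\ F\in\mathbb R^{k\times k},\ \det F=1\Big\}.
$$

Hence $\psi$ is homogeneous of degree one, concave, superadditive, and monotone for the semidefinite order. It also satisfies $\psi(\Gamma)=\inf_{\lambda>0}\psi(\Gamma+\lambda I)$.

Let $\psi_+(\Gamma)$ equal $\psi(\Gamma)$ if all signal vectors are nonzero, and $0$ otherwise. This functional is again homogeneous and superadditive, because a sum of Gram matrices has positive signal diagonal as soon as one summand does.

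## B. Details of Section 5

### B.1. Lemma on Determinants

**Lemma 5.** *Let $T\succ0$ and $0\preceq T'\preceq T$ be $k\times k$ matrices with $\operatorname{rank}(T-T')\le2$. Let $A$ be a real matrix whose eigenspaces for $+1$ and $-1$ have total dimension at least $k-1$. Then*

$$\det(T+AT'A^T)\ge2^{k-5}\det T.$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the kernel of $I-T^{-1/2}T'T^{-1/2}$. It has corank at most $2$, and $T^{-1/2}T'T^{-1/2}\succeq\Pi$. With $H=T^{-1/2}AT^{1/2}\Pi$, we get

$$\det(T+AT'A^T)\ge\det T\,\det(I+H^TH).$$

Intersect each of the $\pm1$ eigenspaces of $T^{-1/2}AT^{1/2}$ with the range of $\Pi$, and let $\mathcal E$ be the sum of the two intersections. Then $\dim\mathcal E\ge k-5$, and $H$ maps $\mathcal E$ to itself with determinant $\pm1$. The compression of $H^TH$ to $\mathcal E$ therefore has eigenvalues $\lambda_i$ with product $1$. By interlacing,

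$$\det(I+H^TH)\ge\prod_i(1+\lambda_i)\ge\prod_i2\sqrt{\lambda_i}\ge2^{k-5}.\qquad\square$$

### B.2. Lemma on the Volume Produced by One Channel

This is the main estimate. It allows an arbitrary small set of weights to be discarded, which will let us pass to finite width.

**Lemma 6.** *For every $\delta\in(0,1)$ there are $\beta\in(0,\delta/4]$ and $c_\delta$ with the following property. Let $0<\epsilon\le1$, $\eta=\max(\epsilon,\delta)$ and $m\ge c_\delta\log(2/\epsilon)$. In the orthogonal scheme, suppose also that $R\ge c_\delta m$.*

*Let $C\succeq0$ have trace at most $2$, and define $\Lambda(\eta)$ and $s$ by (3) and (6). Let $X,V\in\mathbb R^{R\times m}$, where $X$ has no zero column. Let $q$ be any quadratic form and $\bar x$ any bounded even function. Define*

$$
z=\frac{X^Tg}{s},\qquad 
\zeta=\frac1s\Big(V^Tg-\frac q{s^2}X^Tg\Big),\qquad 
\xi=\Big(\phi(z)-\bar x\mathbf 1,\ \Delta^T\big(\phi'(z)\odot\zeta\big)\Big).
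$$

*Let $\Gamma$ be the Gram matrix of the columns of $(X,V\Delta)$. Then every event $\Omega=-\Omega$ with $\mathbb P[\Omega^c]\le2\beta$ satisfies*

$$
\psi\big(\mathbb E[1_\Omega\,\xi\xi^T]\big)\ \ge\ \tfrac12(1-\delta/4)\,\Lambda(\eta)\,\psi(\Gamma).
$$

**Proof.** Put $\tau=\delta/40$ and $f(g)=1/(g^TCg+\eta)$, so that $f\le1/\delta$. Let $U$ be the projection of $V\Delta$ off the column space of $X$, and let $S=U^TU$. Then $\psi(\Gamma)=(\det S)^{1/k}$, and we may assume $S\succ0$. The constant $\beta\le10^{-2}$ is chosen in Step 5, and $c_\delta$ is chosen after it.

*Step 1: conditioning on the activation pattern.* Write $g=ru+g_\perp$ with three independent components:

– $u$ is uniform on the unit sphere of the column space of $X$;

– $r$ is symmetric, and $|r|$ has the chi distribution with $\operatorname{rank}X\le m$ degrees of freedom;

– $g_\perp$ is standard Gaussian on the orthogonal complement.

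The density of $r$ is at most $1$. Almost surely $X^Tu$ has no zero entry. Let $\Sigma$ be the diagonal matrix of its signs.

Shrink $\Omega$ by also requiring $\omega(g)\le1+\beta$ and $\omega(g_\perp)\ge1/2$. It remains symmetric, and shrinking it only decreases the quantity to be bounded. For large $c_\delta$,

$$
\mathbb P[\Omega^c]\le3\beta,\qquad 
\Lambda(\eta)\le\mathbb Ef+\delta^{-1}\mathbb E(1/\omega-1)_+\le\mathbb Ef+\tau.\tag{9}
$$

This is immediate in the Gaussian scheme. In the orthogonal scheme it follows from $R\ge c_\delta m$ and the concentration of chi-squared variables.

Write $\mathbb E_u$ for expectation given $u$, and $f_u=\mathbb E_uf$. Call $u$ *good* if $\mathbb P[\Omega^c\mid u]\le\sqrt\beta$. By Markov's inequality, $u$ is good with probability at least $1-3\sqrt\beta$. Fix a good $u$ in Steps 2–5.

*Step 2: the effect of ReLU.* Work with the inner product $(f_1,f_2)\mapsto\mathbb E_u[1_\Omega f_1f_2]$. Odd and even functions of $g$ are orthogonal for this inner product, and multiplication by $\operatorname{sgn}r$ is an isometry that exchanges them.

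The signal coordinates of $\xi$ lie in the span of $r/s$, $|r|/s$ and $\bar x$. The noise coordinates split into an odd part and an even part:

$$
\tfrac12\Delta^T\zeta+\tfrac12\operatorname{sgn}(r)\,\Delta^T\Sigma\zeta .
$$

Project them off the odd function $r/s$ and the three even functions $|r|/s$, $\bar x$ and $\operatorname{sgn}(r)\mathbf 1^T\zeta$. The span of these functions contains the signal, so the resulting Gram matrix is a lower bound for the one that defines $\psi$.

Since $\zeta=\Delta\Delta^T\zeta+\mathbf 1\mathbf 1^T\zeta/m$, this Gram matrix equals $\frac14(T+AT'A^T)$, where:

– $A=\Delta^T\Sigma\Delta$;

– $T$ is the Gram matrix of $\Delta^T\zeta$ projected off $r/s$;

– $T'$ is the Gram matrix of $\Delta^T\zeta$ projected off $r/s$, $\operatorname{sgn}(r)\bar x$ and $\mathbf 1^T\zeta$.

Thus $T-T'\succeq0$ has rank at most $2$. If $a\perp\mathbf 1$ is supported on one sign class of $\Sigma$, then $A\Delta^Ta=\pm\Delta^Ta$. Such vectors span a space of dimension at least $m-2=k-1$. Step 4 shows that $T\succ0$, so Lemma 5 gives

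$$
\psi\big(\mathbb E_u[1_\Omega\xi\xi^T]\big)\ge\tfrac12\,2^{-5/k}(\det T)^{1/k}.\tag{10}
$$

*Step 3: whitening.* Let $T_0=S^{-1/2}TS^{-1/2}$ and $a_*=S^{-1/2}\Delta^TX^Tu$. For a unit vector $a\in\mathbb R^k$, the vector $e_a=US^{-1/2}a$ is a unit vector orthogonal to the columns of $X$. So $h=e_a\cdot g_\perp$ is standard Gaussian.

The difference $\Delta^TV^Tg-U^Tg_\perp$ is $r$ times a fixed vector, which the projection off $r/s$ removes. Hence

$$
a^TT_0a=\min_{b\in\mathbb R}\ \mathbb E_u\Big[\frac{1_\Omega}{s^2}\Big(h-br-(a\cdot a_*)\frac{rq}{s^2}\Big)^2\Big].\tag{11}
$$

*Step 4: no direction is destroyed.* We claim that

$$
T_0\succeq c_0\,\epsilon^2m^{-6}I\tag{12}
$$

for an absolute constant $c_0\in(0,1)$.

Fix $a$ and $b$. The integrand in (11) is $1_\Omega Q(r)^2/s^6$, where

$$Q(r)=s^2(h-br)-(a\cdot a_*)\,rq.$$

For fixed $g_\perp$, this is a polynomial of degree at most $3$ in $r$. Its value at zero does not involve $q$ or $b$:

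$$|Q(0)|=|h|\,s(g_\perp)^2\ge|h|\,\epsilon\,\omega(g_\perp).$$

In particular $Q(0)\ne0$ almost surely. Let $r_i$ be the complex roots of $Q$, which depend only on $g_\perp$. Consider the five events

$$
\Omega,\qquad |h|\ge0.1,\qquad \min_i|r-r_i|\ge0.01,\qquad r^2\le10m,\qquad g^TCg\le20m.
$$

Given $u$, their complements have probabilities at most $0.1$, $0.08$, $0.06$, $0.1$ and $0.1$. The third bound uses the density of $r$. The last two use Markov's inequality, with $\mathbb E_u[g^TCg]\le m\operatorname{Tr}C\le2m$. So all five events hold with probability at least $1/2$.

On their intersection, $s^2\le22m$. Since $|r_i|\le|r-r_i|+|r|$, we also have

$$
|Q(r)|=|Q(0)|\prod_i\frac{|r-r_i|}{|r_i|}\ge\frac{\epsilon}{20}\Big(\frac{0.01}{0.01+\sqrt{10m}}\Big)^3 .
$$

This proves (12).

*Step 5: most directions receive the full gain.* Fix an integer $j\ge1$ and a level $t\ge1$. The quadratic form $a\mapsto e_a^TCe_a$ has trace at most $2$. Hence there is a subspace of codimension at most $j+1$ whose unit vectors satisfy both $e_a^TCe_a\le2/j$ and $a\cdot a_*=0$.

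Take such an $a$. On $\Omega$ we have $(1+\beta)/s^2\ge f$, so (11) gives

$$
(1+\beta)\,a^TT_0a\ \ge\ \inf_b\ \mathbb E_u\big[\min\{(h-br)^2,t\}\,f(g)\big]-t\sqrt\beta/\delta .
$$

Let $\tilde g$ be $g$ with its coordinate $h$ along $e_a$ replaced by an independent copy. The function $\sigma\mapsto1/(\sigma^2+\eta)$ is $\delta^{-3/2}$-Lipschitz, and $g\mapsto(g^TCg)^{1/2}$ is a seminorm. Therefore

$$\mathbb E_u|f(g)-f(\tilde g)|\le2\delta^{-3/2}j^{-1/2}.$$

The variable $h$ is independent of $(r,\tilde g)$. Moreover $\mathbb E\min\{(h-x)^2,t\}\ge\mathbb E\min\{Z^2,t\}$ for every real $x$, because an interval of given length has the largest Gaussian mass when it is centered. Consequently,

$$
(1+\beta)\,a^TT_0a\ \ge\ \mathbb E[\min\{Z^2,t\}]\,f_u-2t\,\delta^{-3/2}j^{-1/2}-t\sqrt\beta/\delta .
$$

Recall that $f_u\le1/\delta$. Choose $t$ large, then $j$ large, then $\beta$ small, all depending only on $\delta$, so that this implies $a^TT_0a\ge f_u-\tau$. We also require $3\sqrt\beta/\delta\le\tau$.

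*Step 6: conclusion.* At least $k-j-1$ eigenvalues of $T_0$ are at least $(f_u-\tau)_+$, a number that is at most $1/\delta$. The remaining eigenvalues obey (12). Thus

$$
2^{-5/k}(\det T_0)^{1/k}\ge2^{-5/k}\big(c_0\delta\epsilon^2m^{-6}\big)^{(j+1)/k}(f_u-\tau)_+\ge(1-\tau)(f_u-\tau)_+ ,
$$

where the last inequality holds for $m\ge c_\delta\log(2/\epsilon)$ with $c_\delta$ large.

Insert this into (10) and average over $u$, using the concavity of $\psi$ and discarding the $u$ that are not good. With (9), we obtain

$$
\psi\big(\mathbb E[1_\Omega\xi\xi^T]\big)\ge\tfrac12(1-\tau)\big(\mathbb Ef-2\tau\big)\psi(\Gamma)\ge\tfrac12(1-\tau)\big(\Lambda(\eta)-3\tau\big)\psi(\Gamma).
$$

Since $\Lambda(\eta)\ge1/3$, the right side is at least $\frac12(1-10\tau)\Lambda(\eta)\psi(\Gamma)$. Finally, $10\tau=\delta/4$. $\square$

### B.3. Lemma on Finite Width

The next lemma needs no bound on condition numbers or higher moments. Its reweighting is borrowed from M-estimators of scatter (Maronna, 1976).

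**Lemma 7.** *Let $\xi(w)\in\mathbb R^{2m-1}$ be square-integrable and let $\beta\in(0,1)$. Suppose that $\psi(\mathbb E[1_\Omega\xi\xi^T])\ge a$ for every symmetric event $\Omega$ with $\mathbb P[\Omega^c]\le2\beta$. Then $\hat\Gamma=N_l^{-1}\sum_c\xi(w_c)\xi(w_c)^T$ satisfies*

$$
\mathbb P\big[\psi(\hat\Gamma)<(1-\beta)a\big]\le2\cdot81^m\exp\big(-N\beta^4/(16m^2)\big).
$$

**Proof.** Fix $\lambda>0$ and put $b=2m/\beta$. For $M\succ0$, let $\theta_M=\min\{1,\ b/(\xi^TM^{-1}\xi)\}$. The map

$$M\mapsto\lambda I+\mathbb E[\theta_M\xi\xi^T]$$

is monotone and continuous on $\{M\succeq\lambda I\}$. Its iterates from $\lambda I+\mathbb E[\xi\xi^T]$ decrease to a fixed point $M$. Write $\theta=\theta_M$.

The fixed-point equation gives $\mathbb E[\theta\,\xi^TM^{-1}\xi]\le2m$. The integrand equals $b$ wherever $\theta<1$, so $\mathbb P[\theta<1]\le\beta$. Hence the symmetric event $\Omega=\{\theta(w)=\theta(-w)=1\}$ has $\mathbb P[\Omega^c]\le2\beta$.

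The vector $\sqrt\theta\,M^{-1/2}\xi$ has squared norm at most $b$. Apply (8) with $t=\beta/2$ to its squared projections on a $1/4$-net of the unit sphere, which we may take of size at most $81^m$. Outside an event of the stated probability, its empirical and true second-moment matrices then differ by at most $\beta$ in spectral norm. In that case,

$$
\lambda I+\hat\Gamma\ \succeq\ \lambda I+\frac1{N_l}\sum_c(\theta\xi\xi^T)(w_c)\ \succeq\ (1-\beta)M\ \succeq\ (1-\beta)\,\mathbb E[1_\Omega\xi\xi^T].
$$

So $\psi(\lambda I+\hat\Gamma)\ge(1-\beta)a$. The events $\{\psi(\lambda I+\hat\Gamma)\ge(1-\beta)a\}$ decrease as $\lambda\downarrow0$, and their intersection is $\{\psi(\hat\Gamma)\ge(1-\beta)a\}$. $\square$

### B.4. Proof of Theorem 1(a)

**Probes.** A *probe* is drawn independently of the weights. It consists of a uniform position $\alpha$ together with:

– in test mode, $m$ independent draws of $(x^0,dx^0)$;

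– in training mode, a realization of the noise on the whole batch and a uniformly chosen $m$-tuple of distinct batch indices.

Index the $m$ tagged inputs by $i$, and define

$$
\xi^l_{\alpha,c}=\Big(\big(x^l_{i,\alpha,c}-\langle x^l_c\rangle\big)_{i\le m},\ \Delta^T\big(dx^l_{i,\alpha,c}\big)_{i\le m}\Big),
$$

$$
\Gamma^l_\alpha=\frac1{N_l}\sum_c\xi^l_{\alpha,c}(\xi^l_{\alpha,c})^T,\qquad 
\bar\Gamma^l_\alpha=K^{-d}\sum_{\kappa\in\mathcal K}\Gamma^l_{\alpha+\kappa},\qquad 
\Psi_l=\mathbb E_{\rm probe}\,\psi_+(\bar\Gamma^l_\alpha).
$$

Then

$$
\mathbb E_{\rm probe}\,\psi_+(\Gamma^l_\alpha)\ \le\ \Psi_l\ \le\ \tfrac mk\,\nu_2(dx^l)\ \le\ 2\nu_2(dx^l).\tag{13}
$$

The first inequality uses superadditivity and the uniformity of $\alpha$. The second follows by taking $E=0$ and $F=I$ in A.3.

**One Layer, One Probe.** Condition on the layers before $l$, and fix a probe with $\psi_+(\bar\Gamma^{l-1}_\alpha)>0$. Let the columns of $X$ and $V$ be the vectors $\hat\rho$ and $v$ of A.1 for the tagged inputs. Then $X$ has no zero column. Since centering does not affect $V\Delta$, the Gram matrix of $(X,V\Delta)$ is $2\bar\Gamma^{l-1}_\alpha$.

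In training mode, (6) shows that $\xi^l_{\alpha,c}=\xi(w^l_c)$ with $\xi$ as in Lemma 6. In the orthogonal scheme, $\xi$ is homogeneous of degree zero, so $\xi(w^l_c)$ has the law of $\xi(g)$. In that scheme we also have $R_l\ge N\ge c_\delta m$, as Lemma 6 requires.

In test mode, $q=0$, and every coordinate of $\xi$ depends on $\epsilon$ only through the common factor $1/s$. Replacing $\epsilon$ by $\eta$ in this layer therefore decreases $\Gamma^l_\alpha$. We apply Lemma 6 after this replacement. It then only requires $m$ to exceed a constant depending on $\delta$.

In both modes, Lemmas 6 and 7 give

$$\psi(\Gamma^l_\alpha)\ge(1-\delta/2)\,\Lambda_l(\eta)\,\psi_+(\bar\Gamma^{l-1}_\alpha)$$

outside the exceptional event of Lemma 7.

We next replace $\psi$ by $\psi_+$ on the left. Channel means are positive, so the $i$-th centered signal vector is nonzero as soon as one channel is inactive on input $i$ at position $\alpha$. By (7), all channels are active there with probability at most $2^{-N/2}$. Hence

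$$
\psi_+(\Gamma^l_\alpha)\ge(1-\delta/2)\,\Lambda_l(\eta)\,\psi_+(\bar\Gamma^{l-1}_\alpha)\tag{14}
$$

fails with conditional probability at most

$$\pi_0=2\cdot81^me^{-N\beta^4/(16m^2)}+m\,2^{-N/2}.$$

**One Layer, All Probes.** Give each probe the weight $\psi_+(\bar\Gamma^{l-1}_\alpha)$. By Fubini's theorem, the probes that violate (14) have expected total weight at most $\pi_0\Psi_{l-1}$. By Markov's inequality, their total weight is at most $(\delta/2)\Psi_{l-1}$, except with probability $2\pi_0/\delta$. Together with (13), this gives

$$
\Psi_l\ge(1-\delta)\,\Lambda_l(\eta)\,\Psi_{l-1}.
$$

Since $\beta$ depends only on $\delta$ and $N\ge c_\delta m^3$, we have $2\pi_0/\delta\le\exp(-N/(c_\delta m^2))$ after enlarging $c_\delta$. A union bound over layers then shows that, with the stated probability,

$$
\nu_2(dx^l)\ \ge\ \tfrac12\Psi_0\,(1-\delta)^l\prod_{j=1}^l\Lambda_j(\eta)\qquad\text{for all }l\le L.\tag{15}
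$$

So far we have used only that the input noise is square-integrable and independent of the weights.

**The Input Layer.** By the second assumption of Section 2, the signal vectors of $\bar\Gamma^0_\alpha$ are almost surely nonzero. For standard Gaussian noise, the projected noise Gram matrix is $1/R_1$ times a $k\times k$ Wishart matrix with at least $R_1-m$ degrees of freedom.

The determinant of this Wishart matrix is a product of $k$ independent chi-squared variables, each with at least $R_1-2m+2$ degrees of freedom. A chi-squared variable $Y$ with $j>2$ degrees of freedom satisfies $\mathbb E\log Y\ge-\log\mathbb E[1/Y]=\log(j-2)$. Jensen's inequality therefore gives

$$\Psi_0\ge(R_1-2m)/R_1\ge1/2.$$

Inserting this into (15) proves part (a). $\square$

### B.5. Proof of Theorem 1(b)

Condition on the layers before $l$. The functions $z$ and $dz$ are odd in $g$, and $\phi'(z)^2+\phi'(-z)^2\le1$. So ReLU retains at most half of the expected noise energy.

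The bracket in (1) is a contraction of $dy^l_c$ in mean square, because $\langle z\rangle=0$ and $\langle z^2\rangle\le1$. In both modes it follows that

$$
\mathbb E_{w^l}\,\nu_2(dx^l)\le\tfrac12\,\mathbb E_g\big[g^TDg/s^2\big].
$$

Here $D$ is the second-moment matrix of $\sqrt{2/R_l}\,\rho(dx^{l-1},\alpha)$, whose trace is $2\nu_2(dx^{l-1})$.

In an eigenbasis of $C_l$, the matrix $\mathbb E[gg^T/s^2]$ is diagonal. Given the other coordinates, $1/s^2$ is a nonincreasing function of $g_i^2$. Thus $\mathbb E[g_i^2/s^2]\le\mathbb E[1/s^2]=\Lambda_l(\epsilon)$, and

$$\mathbb E_{w^l}\,\nu_2(dx^l)\le\Lambda_l(\epsilon)\,\nu_2(dx^{l-1}).$$

So $\nu_2(dx^l)/\prod_{j\le l}\Lambda_j(\epsilon)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives part (b). $\square$

### B.6. Weight Gradients

In the Gaussian scheme, leave the input unperturbed and perturb each $w^1_c$ by an independent standard Gaussian vector $dw_c$. From layer $1$ on, signal and noise coincide with those of a network that has $2N_0$ input channels, input $(\sqrt2x^0,0)$, input noise $(0,\sqrt2x^0)$ and first-layer rows $(w^1_c,dw_c)$.

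This network satisfies the assumptions of Section 2, so (15) applies. The probability now refers to both the weights and their perturbation. The input noise is orthogonal to the input signal, so

$$\Psi_0=\mathbb E_{\rm probe}\big[\det(\Delta^TY^TY\Delta/R_1)^{1/k}\big],$$

where the columns of $Y$ are the tagged input receptive fields. This is positive exactly when these receptive fields are affinely independent with positive probability. $\square$

## C. Details of Section 6

### C.1. Proof of Theorem 2

We bound $\Lambda_{l+1}(\eta)$ for $l\ge1$, conditionally on the layers before $l$. Let

$$G=\frac2{R_{l+1}}\big\langle\rho(x^l,\alpha)\rho(x^l,\alpha)^T\big\rangle\succeq C_{l+1}.$$

Put $\gamma=\operatorname{Tr}C_l>0$ and $\theta=\gamma/(\gamma+\epsilon)\le1$.

**The Trace.** We have $\operatorname{Tr}G=N_l^{-1}\sum_c2\langle(x^l_c)^2\rangle$, and each summand lies in $[0,2]$. By symmetry and Jensen's inequality, each summand has expectation

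$$\mathbb E\langle z^2\rangle=\mathbb E\frac{w^TC_lw}{w^TC_lw+\epsilon}\le\theta.$$

By (8), $\operatorname{Tr}G\le\theta+\beta$ except with probability $e^{-N\beta^2/4}$.

**The Top Eigenvalue.** Let $\mathcal A$ be the operator that averages a function of $(x^0,\alpha)$ over the shifts $\alpha\mapsto\alpha+\kappa$, $\kappa\in\mathcal K$. The matrix $G$ is the Gram matrix of the scaled and shifted channels. So every function $f$ with $\langle f^2\rangle=1$ satisfies

$$
\|G\|\ \ge\ \frac2{R_{l+1}}\sum_{c,\kappa}\langle f\,x^l_{\cdot+\kappa,c}\rangle^2\ \ge\ \frac1{N_l}\sum_c2\langle f\,\mathcal Ax^l_c\rangle^2 .\tag{16}
$$

The summands on the right lie in $[0,2]$.

Let $a=|\hat\rho|$ at layer $l$, so that $\langle a^2\rangle=\gamma$, and take $f=\mathcal Aa/\langle(\mathcal Aa)^2\rangle^{1/2}$. By (6), $s\,x^l_c=\phi(\hat\rho\cdot g)$, which has expectation $a/\sqrt{2\pi}$. Also $\mathbb Es^2=\gamma+\epsilon$. The Cauchy–Schwarz inequality yields

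$$
2\,\mathbb E\langle f\,\mathcal Ax^l_c\rangle^2\ \ge\ \frac{2\big(\mathbb E[s\langle f\,\mathcal Ax^l_c\rangle]\big)^2}{\mathbb Es^2}=\frac{\langle(\mathcal Aa)^2\rangle}{\pi(\gamma+\epsilon)}.\tag{17}
$$

For a fixed input, $a(\alpha)^2$ is the sum of a nonnegative function of position over the window $\alpha+\mathcal K$. Hence $a(\alpha+\kappa)\,a(\alpha+\kappa')$ is at least the sum of this function over the intersection of the two windows. That intersection has at least $\prod_{i=1}^d(K-|\kappa_i-\kappa_i'|)$ points. Averaging over the input, $\alpha$, $\kappa$ and $\kappa'$ gives

$$
\langle(\mathcal Aa)^2\rangle\ \ge\ \gamma\Big(1-\frac{K^2-1}{3K^2}\Big)^d=\pi p\,\gamma .
$$

So the right side of (17) is at least $p\theta$. By (8) and (16), $\|G\|\ge\lambda_0:=(p\theta-\beta)_+$ except with probability $e^{-N\beta^2/4}$.

**The Gain.** Suppose both estimates hold. Replacing $C_{l+1}$ by $G$ in (3) can only decrease the gain. Let $Z$ be the coordinate of $g$ along a top eigenvector of $G$. Jensen's inequality conditionally on $Z$ gives

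$$
\Lambda_{l+1}(\eta)\ge\mathbb E\frac1{\operatorname{Tr}G+\eta+\lambda(Z^2-1)},
$$

where $\lambda=\|G\|$ in the Gaussian scheme and $\lambda=\|G\|+\eta/R_{l+1}$ in the orthogonal scheme.

As a function of $\lambda$, the right side is convex and is smallest at $\lambda=0$. It is therefore nondecreasing, and we may replace $\lambda$ by $\lambda_0$. The denominator is then at most

$$\theta(1-p+pZ^2)+\eta+2\beta.$$

Since $\theta\le1$, we obtain $\Lambda_{l+1}(\eta)\ge\Lambda_*(\eta+2\beta)$.

**Proof of (5).** Put $M=1+\eta$ and $Y=M+p(Z^2-1)$. Since $\mathbb EY=M$,

$$
\mathbb E\frac1Y=\frac1M+\frac1{M^2}\,\mathbb E\frac{(Y-M)^2}{Y}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\frac{(Y-M)^2}{Y}\ge\frac{\big(\mathbb E(Y-M)^2\big)^2}{\mathbb E[(Y-M)^2Y]}=\frac{4p^4}{2p^2M+8p^3}=\frac{2p^2}{M+4p}.\qquad\square
$$

### C.2. Proof of Theorem 3

Apply Theorem 2 with $\beta=\delta$ and $\eta=\max(\epsilon,\delta)\le\epsilon+\delta$. It gives $\Lambda_l(\eta)\ge\Lambda_*(\epsilon+3\delta)$ for all $2\le l\le L$, except with probability $2Le^{-N\delta^2/4}$. We may take $c_\delta\ge4/\delta^2$, so this probability is at most $2L\exp(-N/(c_\delta m^2))$.

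For the first layer, $\Lambda_*\le1/(1-p)<2$, so $\Lambda_1(\eta)\ge1/3\ge\Lambda_*(\epsilon+3\delta)/6$. Theorem 1(a) and (2) now give the stated inequality.

For the numerical values, apply (5) at $\eta=0.0013$. Its right side is increasing in $p$, which gives:

| Architecture | Lower bound on $p$ | Lower bound on $\Lambda_*(0.0013)$ |
|---|---|---|
| Fully-connected | $1/\pi$ | $1.087$ |
| Convolutional, $d\le2$ | $4/(9\pi)$ | $1.024$ |
| Convolutional, $d=3$ | $8/(27\pi)$ | $1.011$ |

Multiplying by $1-\delta=0.9999$ proves the claim. $\square$

### C.3. Proof of Proposition 4

Fix an input in the support of $P$. If its centered vector $\hat\rho$ vanishes at layer $l$, then $x^l=0$ on this input. Channel means are positive, so its centered vector at layer $l+1$ is nonzero. Thus $\hat\rho\ne0$ in at least one of any two consecutive layers.

At such a layer, all $N$ normalized pre-activations of the input are negative with conditional probability $2^{-N}$. Its noise then vanishes, and in test mode it stays zero. The noise of this input therefore survives $L$ layers with probability at most $(1-2^{-N})^{\lfloor L/2\rfloor}$. A union bound over the $B$ inputs completes the proof. $\square$
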